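\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf A short proof and a correction of a multiple time-delays stability condition for router management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the delay-dependent stability theorem of Ariba, Gouaisbaut and Labit for the linearized model of a router shared by heterogeneous TCP sources with constant delays. We prove that their separation inequality implies stability by evaluating it on a single vector. No separation theorem, Lyapunov--Krasovskii functional or Jensen inequality is used. The block form in which they print this inequality has an extra delay factor in two diagonal blocks. Without these factors, the theorem is proved for all delays. With them, it is proved for delays of at most one time unit, and a one-source example shows that it can fail for longer delays.
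\end{abstract}

\section{INTRODUCTION}

A router running active queue management (AQM) regulates its queue by dropping packets, and TCP sources react to these losses after a delay. Fluid models \cite{Mis00}, \cite{Low02} turn the choice of the dropping rule into a feedback problem for a time-delay system \cite{Hol02}. For $N$ sources with different forward and backward delays, Ariba, Gouaisbaut and Labit proposed a structured state feedback, together with a matrix inequality that certifies the stability of the linearized loop \cite[Theorem~2]{AGL}.

Two routes to conditions of this kind are standard. The first, taken in \cite{AGL} after Gouaisbaut and Peaucelle \cite{Gou06}, rewrites the loop as an implicit equation in feedback with an uncertain matrix. That matrix contains an integrator and two operators per delay. Stability is then recast as well-posedness, and the quadratic separation theorem \cite{Pea07} is applied. The comparison systems of \cite{Zha01} play a similar role for the small-gain theorem. The second route, surveyed in \cite{Fri14}, builds a Lyapunov--Krasovskii functional with a single and a double integral per delay. One differentiates it, applies Jensen's inequality, and concludes with a stability theorem for functionals that depend on the derivative of the state. For one delay, the separation criterion is shown in \cite{Gou06} to be equivalent to earlier matrix inequality criteria.

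The proof below needs neither construction. If the loop had a pole $s$ with $\re s\ge0$, the present and delayed values of the corresponding mode would form a nonzero vector. On that vector, the quadratic form assumed to be positive definite is a sum of nonpositive terms. The only analytic input is that $|e^{-s}|\le1$ for $\re s\ge0$.

The ingredients are not ours. The two scalar bounds that we use are those of \cite{Gou06} and \cite{AGL}. Testing a matrix inequality on an eigenvector is the classical argument for Lyapunov's inequality, and the same mechanism underlies the easy directions of the Kalman--Yakubovich--Popov lemma \cite{Ran96} and of quadratic separation. Exponential modes are also used in \cite{Ale26}, to test functionals built from the delay Lyapunov matrix. Our contribution is to reduce the theorem of \cite{AGL} to this one substitution, and to correct its statement. Indeed, \cite{AGL} presents its block inequality (17) as a rewriting of its separation inequality (7), but the two are not equivalent. We prove stability under (7) for all delays, and under (17) for delays of at most one time unit. We also show that (17) is not sufficient without a restriction on the delays.

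Section~2 recalls the model. Section~3 gives the condition and the proof. Section~4 contains the counterexample, on which the proof does not depend.

\section{NETWORK DYNAMICS}

Consider a router of capacity $C$ and $N$ sources. Source $i$ has $\eta_i$ sessions, forward delay $\tau_i^f\ge0$, backward delay $\tau_i^b\ge0$ and round trip time $\tau_i=\tau_i^f+\tau_i^b>0$. At equilibrium, the rates $x_{i_0}>0$ and the dropping probabilities $p_{i_0}$ satisfy $\sum_i\eta_ix_{i_0}=C$ and $p_{i_0}=2/(2+x_{i_0}^2\tau_i^2)$. The state $X=\col(x_1,\dots,x_N,b)$ collects the deviations of the rates and of the queue length from equilibrium, where $\col$ denotes vertical stacking. The linearized model of \cite{AGL} is described by
\[
A=\begin{bmatrix}\diag(a_i)&\col(h_i)\\0&0\end{bmatrix},\qquad
\bar A_d=\begin{bmatrix}\col(f_i)\\1\end{bmatrix}
\begin{bmatrix}\eta_1&\cdots&\eta_N\end{bmatrix},\qquad
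B=\begin{bmatrix}\diag(e_i)\\0\end{bmatrix},
\]
with
\[
a_i=-\frac{1-p_{i_0}}{x_{i_0}\tau_i^2}-\frac{x_{i_0}p_{i_0}}2,\quad
h_i=-\frac{2(1-p_{i_0})}{C\tau_i^3},\quad
f_i=-\frac{x_{i_0}}{\tau_iC},\quad
e_i=-\frac1{\tau_i^2}-\frac{x_{i_0}^2}2 .
\]

It is convenient to put all the delays in one list. Let $T^f=\diag(\tau_i^f)$, $T^b=\diag(\tau_i^b)$, $T=\diag(\tau_i)$ and
\[
H=\diag(T^f,T^b,T)=\diag(\theta_1,\dots,\theta_{3N}).
\]
Define the $N\times(N+1)$ matrices $E_1$, $E_2$ by $E_1X=\col(x_1,\dots,x_N)$ and $E_2X=\col(b,\dots,b)$, and let $E=\col(E_1,E_2,E_1)$. With diagonal feedback gains $K_1$ and $K_2$, the closed loop \cite[(6)]{AGL} reads
\begin{equation}\label{loop}
\dot X(t)=F\begin{bmatrix}X(t)\\Y(t)\end{bmatrix},\qquad
Y_j(t)=(EX)_j(t-\theta_j),\qquad
F=\begin{bmatrix}A&\bar A_d&BK_2&BK_1\end{bmatrix}.
\end{equation}
A number $s\in\mathbb C$ is a \emph{pole} if $X(t)=e^{st}v$ solves \eqref{loop} for some nonzero $v\in\mathbb C^{N+1}$. As in \cite[Section~3]{AGL}, \emph{stable} means that no pole lies in the right half-plane. We take this half-plane to be closed.

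\begin{remark}
A linear retarded equation with constant coefficients and delays is exponentially stable if and only if all its poles have negative real part \cite{Hal93}. This gives the definition its usual meaning in the time domain. It is not used below.
\end{remark}

\section{STABILITY OF THE AQM: A DIRECT PROOF}

\paragraph{The condition.}
Let $P>0$ be a real symmetric matrix of size $N+1$, and let $Q_k^f$, $Q_k^b$, $Q_k$ ($k=0,1$) be positive diagonal matrices of size $N$. Write
\[
\mathbf Q=\diag(Q_0^f,Q_0^b,Q_0)=\diag(q_j),\qquad
\mathbf R=\diag(Q_1^f,Q_1^b,Q_1)=\diag(r_j).
\]
The matrix $\Theta$ of \cite[(15)--(16)]{AGL} is
\[
\Theta=\begin{bmatrix}
\diag(0,-\mathbf Q,-\mathbf RH^2)&\diag(-P,0,0)\\
\diag(-P,0,0)&\diag(0,\mathbf Q,\mathbf R)
\end{bmatrix}.
\]
For $\xi=\col(v,y)$ with $v\in\mathbb C^{N+1}$ and $y\in\mathbb C^{3N}$, put
\[
u=F\xi,\qquad z=Ev,\qquad \mathcal N\xi=\col(u,\,z,\,Eu,\,v,\,y,\,z-y).
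\]
Since $E_2A=0$ and $E_2B=0$, the matrix $\mathcal N$ so defined is the matrix $N_1+N_2$ of \cite[(18)]{AGL}. Its columns are a basis of the solutions of the implicit equation specified in \cite[(13)]{AGL}. The separation inequality \cite[(7)]{AGL} is therefore
\begin{equation}\label{cond}
M:=\mathcal N^T\Theta\mathcal N>0 .
\end{equation}
Written out, it asks that for every $\xi\ne0$ the following number be positive:
\begin{equation}\label{form}
\xi^*M\xi=-2\re(v^*Pu)+\sum_{j=1}^{3N}q_j\bigl(|y_j|^2-|z_j|^2\bigr)
+\sum_{j=1}^{3N}r_j\bigl(|z_j-y_j|^2-\theta_j^2|(Eu)_j|^2\bigr).
\end{equation}

\paragraph{Proof that \eqref{cond} implies stability.}
Suppose that $e^{st}v$ solves \eqref{loop}, with $v\ne0$ and $\re s\ge0$. The numbers $d_j=e^{-s\theta_j}$ satisfy
\begin{equation}\label{bounds}
|d_j|\le1,\qquad |1-d_j|=\Bigl|s\int_0^{\theta_j}e^{-st}\,dt\Bigr|\le\theta_j|s| .
\end{equation}
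Take $y_j=d_jz_j$. Equation \eqref{loop} at $t=0$ says that $u=sv$, so $Eu=sz$. Then \eqref{form} becomes
\begin{equation}\label{key}
\xi^*M\xi=-2(\re s)\,v^*Pv-\sum_{j=1}^{3N}|z_j|^2
\Bigl[q_j\bigl(1-|d_j|^2\bigr)+r_j\bigl(\theta_j^2|s|^2-|1-d_j|^2\bigr)\Bigr]\le0 .
\end{equation}
As $\xi\ne0$, this contradicts \eqref{cond}. \hfill$\square$

\medskip
The bounds \eqref{bounds} also hold for $d_j=e^{-s\theta_j'}$ with $0\le\theta_j'\le\theta_j$. The same proof therefore covers all smaller delays.

\paragraph{The block form.}
It remains to compare \eqref{cond} with the inequality displayed in \cite{AGL}. There, $N_1$ is the value of $\mathcal N$ at $K_1=K_2=0$, $N_2=\mathcal N-N_1$, and
\[
\Xi_1=N_1^T\Theta N_1+N_2^T\Theta N_1+N_1^T\Theta N_2,\qquad
\Xi_2=\begin{bmatrix}0_{N\times(2N+1)}&E_1BK_2&E_1BK_1\end{bmatrix}^T .
\]
Of the six block rows of $N_2$, only the first and the third can be nonzero, and the third is $\col(\Xi_2^T,0,\Xi_2^T)$. Hence
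\[
M=\Xi_1+N_2^T\Theta N_2=\Xi_1-\Xi_2\bigl(Q_1T^2+Q_1^f(T^f)^2\bigr)\Xi_2^T .
\]
By a Schur complement, \eqref{cond} is equivalent to
\begin{equation}\label{block}
L(Q_1,Q_1^f)>0,\qquad\text{where}\quad
L(S,S^f)=\begin{bmatrix}\Xi_1&\Xi_2Q_1T&\Xi_2Q_1^fT^f\\ \ast&S&0\\ \ast&\ast&S^f\end{bmatrix}.
\end{equation}
The inequality printed as \cite[(17)]{AGL} is instead
\begin{equation}\label{printed}
L(Q_1T,\,Q_1^fT^f)>0 .
\end{equation}
If all $\tau_i\le1$, then $Q_1T\le Q_1$ and $Q_1^fT^f\le Q_1^f$, so \eqref{printed} implies \eqref{block}. We have proved the following.

\begin{theorem}\label{main}
Let the delays $\tau_i^f$, $\tau_i^b$, $\tau_i$ be given. Suppose that a matrix $P>0$, positive diagonal matrices $Q_k^f$, $Q_k^b$, $Q_k$ $(k=0,1)$ and gains $K_1$, $K_2$ satisfy one of the following:
\begin{itemize}
\item[(a)] inequality \eqref{cond}, or equivalently its block form \eqref{block};
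\item[(b)] the printed inequality \eqref{printed}, with $\tau_i\le1$ for every $i$.
\end{itemize}
Then every pole of \eqref{loop} has negative real part. This remains true if $F$ is kept fixed and each delay $\theta_j$ is replaced by any value in $[0,\theta_j]$.
\end{theorem}

\begin{remark}
Case (a) is Theorem~2 of \cite{AGL} under the hypothesis from which it is derived there, with no restriction on the delays. Case (b) covers the delays in the numerical example of \cite{AGL}, where time is in seconds and $\tau_i\le0.35$.
\end{remark}

\begin{remark}
The proof never divides by $s$. The point $s=0$, where the integrator block $s^{-1}$ of the separation model is undefined, needs no separate treatment, and neither does the rest of the imaginary axis. Moreover, \eqref{key} uses only $P\ge0$ and $q_j,r_j\ge0$.
\end{remark}

\section{A ONE-SOURCE EXAMPLE}

This section shows that some restriction on the delays is necessary in case (b), even for the TCP coefficients of Section~2. Take $N=1$, $\eta_1=1$, any capacity $C>0$ and any round trip time $\tau\ge9$. Then $x_{1_0}=C$, and
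\[
a_1=-\frac\alpha\tau,\qquad h_1=-\frac\alpha{\tau^2},\qquad f_1=-\frac1\tau,
\qquad\text{where}\quad
\alpha=\frac{2C\tau}{2+C^2\tau^2}\in\Bigl(0,\frac1{\sqrt2}\Bigr].
\]
Choose $K_2=0$ and $K_1=-\kappa/(e_1\tau)$, with $\kappa>0$ fixed below. Split the round trip as $\tau^f=\varepsilon\tau$ and $\tau^b=(1-\varepsilon)\tau$. In the variable $\lambda=\tau s$, the poles of \eqref{loop} are the zeros of
\[
\chi_\varepsilon(\lambda)=\lambda\bigl(\lambda+\alpha+e^{-\varepsilon\lambda}+\kappa e^{-\lambda}\bigr)+\alpha e^{-\varepsilon\lambda}.
\]

\paragraph{A destabilizing gain.}
We have $\chi_0(\lambda)=\lambda(g(\lambda)+\kappa e^{-\lambda})$ with $g(\lambda)=\lambda+1+\alpha+\alpha/\lambda$. On the segment $\lambda=0.1+\mathrm i\omega$, $\pi/2\le\omega\le\pi$, we have $|\lambda|>1$, so
\[
\re g=1.1+\alpha+\frac{0.1\,\alpha}{|\lambda|^2}\in(0,2),\qquad
\im g=\omega\Bigl(1-\frac\alpha{|\lambda|^2}\Bigr)\in(0,\pi).
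\]
Thus $\arg g\in(0,\pi/2)$. The continuous function $\omega+\arg g$ is less than $\pi$ at $\omega=\pi/2$ and greater than $\pi$ at $\omega=\pi$, so it equals $\pi$ at some point $\lambda_0$ of the segment. Set $\kappa=-e^{\lambda_0}g(\lambda_0)$. This number is real and positive, and
\begin{equation}\label{kappa}
\chi_0(\lambda_0)=0,\qquad \kappa^2<e^{0.2}(4+\pi^2)<18\le2\tau .
\end{equation}
As $\varepsilon\to0$, $\chi_\varepsilon$ tends to $\chi_0\not\equiv0$ uniformly on compact sets. By Rouch\'e's theorem, the loop has a pole with positive real part for every sufficiently small $\varepsilon>0$.

\paragraph{A solution of the printed inequality.}
For positive delays and weights, a Schur complement shows that \eqref{printed} is equivalent to
\[
\Sigma:=M+\Bigl(Q_1(\tau^2-\tau)+Q_1^f\bigl((\tau^f)^2-\tau^f\bigr)\Bigr)\Xi_2\Xi_2^T>0 .
\]
Put $\rho=1+\alpha+1/\kappa$ and choose
\[
P=\begin{bmatrix}\tau\rho&\alpha\\\alpha&\alpha\rho/\tau\end{bmatrix},\qquad
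Q_0=Q_1=Q_0^f=1,\qquad Q_0^b=\frac{\alpha^2}{2\tau^2},\qquad Q_1^f=r,\qquad Q_1^b=\delta .
\]
Here $P>0$ because $\rho^2>\alpha>0$. Consider first the matrix $\Sigma$ at $\varepsilon=\delta=0$. For a real vector $\xi=\col(x,\tau\beta,y_1,y_2,y_3)$, formula \eqref{form} gives
\[
\xi^T\Sigma\xi=\Psi(\xi)+r(x-y_1)^2,
\]
where the quadratic form $\Psi$ does not depend on $r$. On the hyperplane $y_1=x$, with $w=(1+\alpha)x+\alpha\beta$, we have
\[
u=\begin{bmatrix}-(w+\kappa y_3)/\tau\\x\end{bmatrix},\qquad
Pv=\begin{bmatrix}\tau(w+x/\kappa)\\\alpha(x+\rho\beta)\end{bmatrix},\qquad
\Xi_2^T\xi=-\frac{\kappa y_3}\tau .
\]
On this hyperplane, therefore,
\begin{align*}
\Psi={}&2\Bigl(w+\frac x\kappa\Bigr)(w+\kappa y_3)-2\alpha(x+\rho\beta)x
+\frac{\alpha^2}2\Bigl(\frac{y_2^2}{\tau^2}-\beta^2\Bigr)+y_3^2-x^2\\
&+(x-y_3)^2-(w+\kappa y_3)^2+\Bigl(1-\frac1\tau\Bigr)\kappa^2y_3^2\\
={}&\Bigl(1+\alpha^2+\frac{2(1+\alpha)}\kappa\Bigr)x^2
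+\frac{\alpha^2}2\Bigl(\beta^2+\frac{y_2^2}{\tau^2}\Bigr)
+\Bigl(2-\frac{\kappa^2}\tau\Bigr)y_3^2 .
\end{align*}
By \eqref{kappa}, $\Psi$ is positive definite on the hyperplane. Completing the square then shows that $\Psi+r(x-y_1)^2$ is positive definite on $\mathbb R^5$ for large $r>0$. Fix such an $r$. By continuity, $\Sigma>0$ persists for all sufficiently small $\delta>0$ and $\varepsilon>0$. Together with the unstable pole found above, this proves the following.

\begin{proposition}
Let $N=1$, $\eta_1=1$, $C>0$ and $\tau\ge9$. For every sufficiently small $\tau^f>0$, with $\tau^b=\tau-\tau^f$, there are gains, a matrix $P>0$ and positive weights that satisfy \eqref{printed}, although \eqref{loop} has a pole with positive real part.
\end{proposition}

\begin{remark}
We do not claim that the thresholds $1$ and $9$ are sharp. They refer to the numerical values of the delays, because \eqref{printed} mixes $T$ with $T^2$ and so depends on the unit of time.
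\end{remark}

\section{CONCLUSION}

The separation inequality of \cite{AGL} excludes the poles of the linearized TCP/AQM loop from the closed right half-plane, and the single substitution \eqref{key} proves it for any number of sources and any constant delays. The block inequality printed in \cite{AGL} is sufficient when the round trip times are at most one time unit, but not in general. Replacing its last two diagonal blocks by $Q_1$ and $Q_1^f$ makes it sufficient for all delays.

\end{document}
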